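\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{{\bf x}}
\newcommand{\X}{{\bf X}}

\begin{document}
\title{\Large\bf Nearest Neighbor Classification under Arbitrary Imbalance:\\ Exact Error Exponents and Exact Conditions for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garg, Ghosh and Sarkar introduced a classifier for imbalanced data that maximizes negative binomial evidence over the first $k_{\max}$ minority neighbors of a test point. They proved that its error probability at a point tends to zero when the densities are continuous and the class proportions have positive limits. We remove both assumptions and determine the exact exponential rate of this convergence. We show that the classifier is universally consistent if and only if $k_{\max}\to\infty$ and $k_{\max}/n_2\to0$, where $n_2$ is the minority sample size. Almost sure convergence at a point has a sharp threshold at $k_{\max}$ of order $\log\log n_2$, and we find its constant. When distances have no ties, the balanced risk satisfies an exponential inequality in $n_2$, simultaneously for all sizes of the majority sample. The same arguments improve the known consistency theorem for the class-weighted nearest neighbor classifier with a vanishing minority proportion, and they extend to more than two classes.
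\end{abstract}

\section{Introduction}\label{sec:intro}

A majority vote among nearest neighbors \citep{cover1967} seldom selects a class that is rare in the training sample. \citet{garg2025} proposed a remedy that needs no resampling. For each $k\le k_{\max}$, they count the neighbors of a test point $\x$ needed to collect $k$ minority observations, convert the count to a $p$-value, and follow the most significant of these values. Their Theorem~1 concerns samples of sizes $n_1\ge n_2$ from continuous densities $f_1$ and $f_2$. With $n=n_1+n_2$, it assumes that $n_2/n$ has a positive limit, $k_{\max}\to\infty$ and $k_{\max}/n\to0$. It concludes that $\x$ is assigned to the class with the larger density with probability tending to one. The theorem gives no rate, and it excludes the case $n_2/n\to0$, in which imbalance matters most. We know of no later analysis of this classifier.

For the ordinary $k$-nearest neighbor method with fixed class probabilities, much more is known. This includes universal consistency \citep{stone1977}, the condition $k/\log\log n\to\infty$ for almost sure pointwise convergence \citep{devroye1982}, an exponential inequality for the integrated error \citep{devroye1994}, and extensions to metric spaces \citep[see, e.g.,][]{chaudhuri2014,gyorfi2026}. A different significance-based choice of $k$ was studied by \citet{balsubramani2019}. For imbalanced data, the available guarantees rest on smoothness and on lower bounds for the mass of balls \citep[e.g.,][]{hang2022,singh2022}. The closest result is that of \citet[][Corollary~3.5]{aghbalou2024}, who let the minority probability $p$ tend to zero. They proved strong consistency of the class-weighted $k$-nearest neighbor classifier when $kp/\log n\to\infty$ and $k/n\to0$, assuming a Lipschitz condition and a density bounded above and below on a regular compact support.

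In this article, we allow arbitrary class distributions and an arbitrary ratio $\theta=n_2/n_1$. Our main result (Theorem~\ref{thm:exponent}) is that, if $k_{\max}\to\infty$ and $k_{\max}/n_2\to0$, the classifier of \citet{garg2025} satisfies
\[
P(\x\text{ is assigned to the class with the smaller density})=\exp\{-k_{\max}(I_\theta(\rho)+o(1))\},
\]
where $\rho\ne1$ is the likelihood ratio at $\x$ and $I_\theta(\rho)>0$ is given explicitly in \eqref{eq:I}. In Section~\ref{sec:binary}, we prove this and locate the threshold for almost sure convergence at $k_{\max}=\log\log n_2/I_\theta(\rho)$. We then obtain necessary and sufficient conditions for weak and strong universal consistency, and an exponential inequality for the risk. We also treat the class-weighted classifier, for which we weaken the condition $kp/\log n\to\infty$ to $kp\to\infty$ and $np/\log n\to\infty$. Section~\ref{sec:multi} deals with several classes, and Section~\ref{sec:remarks} contains some closing comments. Three lemmas are proved in the Appendix.

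\section{The binary classifier}\label{sec:binary}

We have independent samples of sizes $n_1\ge n_2$ from Borel probability measures $\mu_1$ (Class-1, the majority) and $\mu_2$ (Class-2, the minority) on $\mathbb R^d$. Put $\theta=n_2/n_1$ and $K=k_{\max}\le n_2$. All of these numbers may vary with $n$. Each observation carries an independent uniform mark, which is used only to break distance ties. Let $M_k$ be the number of majority observations that precede the $k$-th minority neighbor of $\x$.

For $0<\theta\le1$ and $v>0$, a \emph{$(\theta,v)$-walk} is a random walk $Z_0=0,Z_1,Z_2,\ldots$ whose steps equal $j\theta$ with probability $\theta v^j/(v+\theta)^{j+1}$, $j=0,1,\ldots$ For $\theta=0$, the steps are exponential with mean $v$. In all cases, a step has mean $v$ and variance $v(v+\theta)$. We write $P_v$ for the law of the walk, and define
\[
e_{k,\theta}(z)=P_1(Z_k<z)+\tfrac12P_1(Z_k=z),\qquad
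\Delta_\theta(z_1,\ldots,z_K)=
\begin{cases}2&\text{if }\min\limits_{k\le K}e_{k,\theta}(z_k)<\min\limits_{k\le K}\{1-e_{k,\theta}(z_k)\},\\ 1&\text{otherwise.}\end{cases}
\]
Under $P_1$, the variable $k+Z_k/\theta$ is negative binomial with success probability $n_2/n$. So $e_{k,\theta}(\theta M_k)$ is the adjusted $p$-value of \citet{garg2025}, and their classifier is
\[
\delta(\x)=\Delta_\theta(\theta M_1,\ldots,\theta M_K).
\]
We often use the following monotonicity: raising any of the $p$-values can only change the decision from 2 to 1.

Let $\nu=\mu_1+\mu_2$, and let $B(\x,r)$ denote a closed ball. We call a point $\x$ in the support of $\nu$ \emph{regular} if
\[
\rho(\x)=\lim_{r\downarrow0}\frac{\mu_1(B(\x,r))}{\mu_2(B(\x,r))}
\]
exists in $[0,\infty]$ and differs from 1. If there are continuous densities, every $\x$ with $f_1(\x)\ne f_2(\x)$ is regular, and $\rho(\x)=f_1(\x)/f_2(\x)$. In general, the differentiation theorem for measures \citep[][Chapter~2]{mattila1995} shows that the limit exists and equals $(d\mu_1/d\nu)/(d\mu_2/d\nu)$ at $\nu$-almost every point. Hence almost every point is regular with respect to the total variation measure $|\mu_1-\mu_2|$. Put $\delta^*(\x)=1$ if $\rho(\x)>1$, and $\delta^*(\x)=2$ otherwise. The balanced risk $R(\delta)=\frac12\mu_1(\delta=2)+\frac12\mu_2(\delta=1)$ has minimum $R^*=R(\delta^*)$, and
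\begin{equation}\label{eq:excess}
R(\delta)-R^*=\tfrac12|\mu_1-\mu_2|(\{\delta\ne\delta^*\}).
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $\theta$, $K$ or $n$.

\subsection{The error exponent}

For $\theta\in[0,1]$ and $u,v>0$, define
\[
\lambda(v)=\int_1^v\frac{dt}{t(t+\theta)},\qquad \psi(v)=\log\frac{v+\theta}{1+\theta},\qquad
D_\theta(u,v)=\int_u^v\frac{(t-u)\,dt}{t(t+\theta)},\qquad H(u)=D_\theta(u,1).
\]
On the first $k$ steps, $dP_v/dP_1=\exp\{\lambda(v)Z_k-k\psi(v)\}$. The number $D_\theta(u,v)=H(u)-u\lambda(v)+\psi(v)$ is the Kullback--Leibler divergence between the step laws with means $u$ and $v$. In particular, $\psi\ge\lambda$. Also put
\[
\ell=\lim_{u\downarrow0}H(u)=\log(1+1/\theta),\qquad \beta=\lim_{u\to\infty}H(u)/u=\theta^{-1}\log(1+\theta),
\]
with $\ell=\infty$ and $\beta=1$ when $\theta=0$. Both numbers are at least $\log2$. To each $v>0$ we attach $(w,s,y)$, where $w$ lies between $1$ and $v$, by the equations
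\begin{equation}\label{eq:wsy}
w=y+(1-s)v,\qquad (s,y)=\begin{cases}(H(w)/\ell,\,0)&\text{if }v\ge1,\\ (0,\,H(w)/\beta)&\text{if }v\le1.\end{cases}
\end{equation}
There is exactly one solution, because $w-y+sv$ is strictly increasing in $w$ between $1$ and $v$ and passes through the value $v$. Note that $s<1$, and that $w$ is a continuous, strictly increasing function of $v$. For $0<\rho<\infty$, define
\begin{equation}\label{eq:I}
I_\theta(\rho)=\min_{v\text{ between }1\text{ and }\rho}\Phi(v),\qquad
\Phi(v)=H(w)+s\psi(\rho)-y\lambda(\rho)+(1-s)D_\theta(v,\rho),
\end{equation}
and put $I_\theta(0)=I_\theta(\infty)=\infty$.

Formula \eqref{eq:I} has a simple interpretation. The very nearest neighbors of $\x$ form a run from the wrong class, which produces a $p$-value of about $e^{-KH(w)}$. After the run, the scaled counts $\theta M_k$ grow with slope $v$ rather than $\rho$, so that the correct class never collects stronger evidence. Closed forms for $\theta=0$ are given in Section~\ref{sec:examples}.

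\begin{lemma}\label{lem:I}
The function $I$ is continuous on $[0,1]\times(0,\infty)$, and $0<I_\theta(\rho)<D_\theta(1,\rho)$ for $\rho\neq1$. Moreover, $\min_\theta I_\theta(\rho)\to\infty$ as $\rho\to0$ or $\rho\to\infty$.
\end{lemma}

For a $(\theta,\rho)$-walk, the \emph{wrong} decision is 2 if $\rho>1$, and 1 if $\rho<1$.

\begin{lemma}\label{lem:walk}
Fix $\rho\in(0,\infty)\setminus\{1\}$.
\begin{enumerate}
\item[(a)] For all $K\ge1$ and $\theta\in[0,1]$,
\[P_\rho(\Delta_\theta(Z_1,\ldots,Z_K)\text{ is wrong})\le\exp\{-KI_\theta(\rho)+C\sqrt K\}.\]
\item[(b)] For every $\tau>0$, there is $K_0$ such that for all $K\ge K_0$ and $\theta\in[0,1]$,
\[P_\rho\big(\Delta_\theta(z)\text{ is wrong whenever }Z_k\le z_k\le Z_k+1\text{ for all }k\le K\big)\ge\exp\{-K(I_\theta(\rho)+\tau)\}.\]
\end{enumerate}
\end{lemma}

\subsection{Comparison with a random walk}

The counts $M_k$ do not form a random walk, since the sample sizes are fixed and the likelihood ratio is not constant near $\x$. We bound them by random walks, using two familiar devices: Poisson sampling \citep[see, e.g.,][]{hall2008} and balls that incorporate the tie-breaking marks \citep{chaudhuri2014}.

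Regard the Class-$i$ sample as the start of an infinite i.i.d.\ sequence, whose terms arrive at the times of an independent unit rate Poisson process. A set of $n_i$ Class-$i$ observations is \emph{$\epsilon$-typical} if it contains all arrivals up to time $e^{-\epsilon}n_i$ and none after time $e^\epsilon n_i$. Let $\Omega_m$ be the event that, in both classes, the first $j$ observations are $\epsilon$-typical for every $j\ge m$. For fixed $\epsilon>0$, Chernoff's bound gives
\begin{equation}\label{eq:typical}
P(\Omega_m^c)\le Ce^{-cm}.
\end{equation}

Fix $\x$. An observation at distance $r$ from $\x$ with mark $u$ has \emph{position} $(r,u)$, and positions are ordered lexicographically. Put
\[
F_i(r,u)=\mu_i(\|\cdot-\x\|<r)+u\,\mu_i(\|\cdot-\x\|=r).
\]
The value of $F_i$ at the position of a Class-$i$ observation is uniform on $(0,1)$. So the pairs (value of $F_i$, arrival time) form a unit rate Poisson process on $(0,1)\times(0,\infty)$, which we extend to $(0,\infty)^2$ by independent points. Let $\Pi(b,t)$ count the Class-1 points in $(0,b]\times(0,t]$. Let $V_k(t)$ be the $k$-th smallest first coordinate among the Class-2 points that arrive by time $t$. For $\sigma>0$,
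\begin{equation}\label{eq:walks}
(\sigma tV_k(t))_k\text{ is a }(0,\sigma)\text{-walk},\qquad
\big(\theta\,\Pi(\sigma V_k(t_2),t_1)\big)_k\text{ is a }(\theta,\sigma\theta t_1/t_2)\text{-walk},
\end{equation}
because a Poisson count with an exponentially distributed mean is geometric. Chernoff's bound also gives
\begin{equation}\label{eq:V}
P(V_K(t)\ge b)\le2^Ke^{-tb/2}.
\end{equation}

For $0<a\le1$, let $B_a(\x)$ be the set of positions at which $F_1+F_2\le a$. Consider the Class-$i$ arrivals up to time $t_i$, for $i=1,2$. Let $M_k^-(t_1,t_2)$ be the number of these Class-1 observations that lie in $B_a(\x)$ and are preceded by fewer than $k$ of these Class-2 observations. Let $M_k^+(t_1,t_2)$ be the same number if $B_a(\x)$ contains at least $k$ of the Class-2 observations, and $\infty$ otherwise. Both counts depend only on the observations in $B_a(\x)$. For $\epsilon$-typical samples,
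\begin{equation}\label{eq:sandwich}
\begin{aligned}
M_k&\ge M_k^-(t_1,t_2)&&\text{if }t_1\le e^{-\epsilon}n_1\text{ and }t_2\ge e^{\epsilon}n_2,\\
M_k&\le M_k^+(t_1,t_2)&&\text{if }t_1\ge e^{\epsilon}n_1\text{ and }t_2\le e^{-\epsilon}n_2.
\end{aligned}
\end{equation}
Further, almost surely on the event $\{(1+\sigma)V_K(t_2)<a\}$, for all $k\le K$ and all $t_1$,
\begin{equation}\label{eq:compare}
\begin{aligned}
M_k^-(t_1,t_2)&\ge\Pi(\sigma V_k(t_2),t_1)&&\text{if }F_1\ge\sigma F_2\text{ on }B_a(\x),\\
M_k^+(t_1,t_2)&\le\Pi(\sigma V_k(t_2),t_1)&&\text{if }F_1\le\sigma F_2\text{ on }B_a(\x).
\end{aligned}
\end{equation}
To see this, take a position $\omega$ with $F_1(\omega)+F_2(\omega)=a$. In the first case, $F_1(\omega)\ge\sigma a/(1+\sigma)>\sigma V_k$. A Class-1 observation with $F_1<\sigma V_k$ therefore lies in $B_a(\x)$ and has $F_2<V_k$, so it is counted in $M_k^-$. In the second case, $F_2(\omega)\ge a/(1+\sigma)>V_k$. So the $k$-th Class-2 observation lies in $B_a(\x)$, and every observation preceding it has $F_1\le\sigma V_k$.

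Each $F_i(r,u)$ is a convex combination of the masses of an open and a closed ball. Hence, at a regular point and for small $a$, the first condition in \eqref{eq:compare} holds if $\sigma<\rho(\x)$, and the second holds if $\sigma>\rho(\x)$. We call $\x$ \emph{$(\sigma,a)$-separated} if either $\sigma>1$ and the first condition holds, or $\sigma<1$ and the second holds. The next lemma controls all sizes of the majority sample at once.

\begin{lemma}\label{lem:max}
Let $\sigma\in(0,\infty)\setminus\{1\}$ and $0<\gamma'<\gamma$. There are $\epsilon>0$, $L\ge1$ and $K_0$, depending only on $(\sigma,\gamma,\gamma')$, with the following property. Let $K\ge K_0$, $m\ge LK$ and $a=LK/m$, and let $\x$ be $(\sigma,a)$-separated. Then there is an event $A(\x,m,K)$, determined by the observations in $B_a(\x)$ and their arrival times, such that
\begin{enumerate}
\item[(a)] $P(A(\x,m,K))\le e^{-\gamma'K}$;
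\item[(b)] outside $A(\x,m,K)$, every pair of $\epsilon$-typical samples with $m\le n_2\le e^\epsilon m$, $n_1\ge n_2$ and $I_{n_2/n_1}(\sigma)\ge\gamma$ gives $\delta(\x)=1$ if $\sigma>1$, and $\delta(\x)=2$ if $\sigma<1$.
\end{enumerate}
\end{lemma}

\subsection{Consistency}

Our first theorem puts no condition on $\mu_1$, $\mu_2$ or $\theta$. Since $\min_\theta I_\theta(\rho)>0$ for $\rho\ne1$, it contains Theorem~1 of \citet{garg2025}.

\begin{theorem}\label{thm:exponent}
Let $\x$ be regular and $\rho=\rho(\x)$. Suppose that $K\to\infty$ and $K/n_2\to0$, while $\theta=n_2/n_1\in(0,1]$ varies arbitrarily. If $0<\rho<\infty$, then
\[
P(\delta(\x)\ne\delta^*(\x))=\exp\{-K(I_\theta(\rho)+o(1))\}.
\]
If $\rho\in\{0,\infty\}$, this probability is $o(e^{-\gamma K})$ for every $\gamma>0$.
\end{theorem}

\begin{proof}
By compactness and Lemma~\ref{lem:I}, we may assume that $\theta$ converges to some $\bar\theta\in[0,1]$. Let $0<\gamma'<\gamma<I_{\bar\theta}(\rho)$, and choose $\sigma$ strictly between $1$ and $\rho$ with $I_{\bar\theta}(\sigma)>\gamma$. For large $n$, Lemma~\ref{lem:max} applies with $m=n_2$. By \eqref{eq:typical}, the error probability is at most $e^{-\gamma'K}+Ce^{-cn_2}$. Since $n_2/K\to\infty$, this proves the upper bound in all cases.

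For the lower bound, let $1<\rho<\infty$. Fix $\sigma>\rho$ and $\epsilon>0$, and fix $a$ such that $F_1\le\sigma F_2$ on $B_a(\x)$. Take $t_1=e^\epsilon n_1$ and $t_2=e^{-\epsilon}n_2$. By \eqref{eq:typical}--\eqref{eq:compare}, there is a $(\theta,\sigma e^{2\epsilon})$-walk $Z$ such that $\theta M_k\le Z_k$ for all $k\le K$, outside an event of probability at most $Ce^{-cn_2}$. Monotonicity and Lemma~\ref{lem:walk}(b) give, for large $n$,
\[
P(\delta(\x)=2)\ge\exp\{-K(I_\theta(\sigma e^{2\epsilon})+\tau)\}-Ce^{-cn_2}.
\]
The last term is negligible. Now let $\sigma\downarrow\rho$ and $\epsilon,\tau\downarrow0$. If $0<\rho<1$, take $\sigma<\rho$, $t_1=e^{-\epsilon}n_1$ and $t_2=e^\epsilon n_2$. Then $\theta M_k$ is bounded below by a $(\theta,\sigma e^{-2\epsilon})$-walk, and the same argument applies.
\end{proof}

For almost sure statements, we call the samples \emph{nested} if $n_1$ and $n_2$ are nondecreasing functions of $n=n_1+n_2$ and the samples are initial segments of two fixed sequences. The scale $\log\log n$ was identified by \citet{devroye1982} for nearest neighbor regression, and exact constants at this scale for uniform order statistics go back to \citet{kiefer1972}. We use the blocking method customary in such results. Here the scale is set by the minority sample alone, however fast $n_1$ grows.

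\begin{theorem}\label{thm:as}
Suppose that the samples are nested, $K\to\infty$ and $K/n_2\to0$. Let $\x$ be regular. Put $\kappa=\liminf K/\log\log n_2$, and let $I_-$ and $I_+$ be the lower and upper limits of $I_\theta(\rho(\x))$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\kappa>1/I_-$, then almost surely $\delta(\x)=\delta^*(\x)$ for all large $n$.
\item[(ii)] If $\kappa<1/I_+$ and $K$ is nondecreasing, then almost surely $\delta(\x)\ne\delta^*(\x)$ for infinitely many $n$.
\end{enumerate}
In particular, if $\theta\to\bar\theta\in[0,1]$, the critical value of $\kappa$ is $1/I_{\bar\theta}(\rho(\x))$.
\end{theorem}

\begin{proof}
($i$) Write $\rho=\rho(\x)$. Choose $\kappa'<\kappa$ and $0<\gamma'<\gamma<I_-$ with $\kappa'\gamma'>1$. By Lemma~\ref{lem:I}, there is $\sigma$ strictly between $1$ and $\rho$ such that $I_\theta(\sigma)\ge\gamma$ for large $n$. The point $\x$ is $(\sigma,a_0)$-separated for some $a_0$. Take $\epsilon$ and $L$ from Lemma~\ref{lem:max}, and put $m_j=e^{j\epsilon}$. The union of the events $A(\x,m_j,k)$ over $\kappa'\log\log m_j\le k\le a_0m_j/L$ has probability at most $Cj^{-\kappa'\gamma'}$. So, almost surely, only finitely many of these unions occur, and $\Omega_m$ holds for some $m$. For large $n$ and $m_j\le n_2<m_{j+1}$, the value $K$ lies in the above range. Lemma~\ref{lem:max}(b) now gives the result.

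($ii$) Here $0<\rho<\infty$. Suppose first that $\rho>1$. Choose $\kappa'>\kappa$ and $\gamma>I_+$ with $\kappa'\gamma<1$. Then choose $\sigma>\rho$ and $\epsilon>0$ with $\limsup I_\theta(\sigma e^{2\epsilon})<\gamma$. Since $K$ is nondecreasing, there are arbitrarily large $N$ such that $K\le\kappa'\log\log N$ up to and including the first $n$ at which $n_2=N$. For such $N$, put
\[
m_i=\lceil\sqrt N\,\rceil\lceil\log N\rceil^{3(i-1)},\qquad b_i=(\log N)/m_i,
\]
and let $q$ be the largest $i$ with $m_i\le N$. It is of order $\log N/\log\log N$. For $i\le q$, let $\theta_i$ and $K_i$ be the values of $\theta$ and $K$ at the first $n$ with $n_2=m_i$. Put $t_{1i}=e^\epsilon m_i/\theta_i$ and $t_{2i}=e^{-\epsilon}m_i$.

Among the Class-2 points arriving by time $t_{2i}$, let $V_k^{(i)}$ be the $k$-th smallest first coordinate that exceeds $b_{i+1}$. Then
\[
Z_k^{(i)}=\theta_i\{\Pi(\sigma V_k^{(i)},t_{1i})-\Pi(\sigma b_{i+1},t_{1i})\}
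\]
is a $(\theta_i,\sigma e^{2\epsilon})$-walk. Let $E_i$ be the event that $V_{K_i}^{(i)}\le b_i$ and that the first $K_i$ steps of this walk belong to the event in Lemma~\ref{lem:walk}(b). It depends only on the Class-2 points with first coordinate in $(b_{i+1},b_i]$ and the Class-1 points with first coordinate in $(\sigma b_{i+1},\sigma b_i]$. So $E_1,\ldots,E_q$ are independent. By Lemma~\ref{lem:walk}(b) and \eqref{eq:V}, $P(E_i)\ge(\log N)^{-\kappa'\gamma}-N^{-c}$ for large $N$. Since $q(\log N)^{-\kappa'\gamma}\to\infty$, some $E_i$ occurs with probability tending to one.

The number of Class-2 points in $(0,b_{i+1}]\times(0,t_{2i}]$ and the variable $\theta_i\Pi(\sigma b_{i+1},t_{1i})$ both have mean at most $C(\log N)^{-2}$. By Markov's inequality, with probability tending to one, both are less than 1 for every $i\le q$. In that case, $V_k(t_{2i})=V_k^{(i)}$ and
\[
Z_k^{(i)}\le\theta_i\Pi(\sigma V_k(t_{2i}),t_{1i})\le Z_k^{(i)}+1.
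\]
If $\Omega_{m_1}$ and $E_i$ also hold and $N$ is large, then \eqref{eq:sandwich}, \eqref{eq:compare} and monotonicity show that $\delta(\x)=2$ at the first $n$ with $n_2=m_i$. Thus, with probability tending to one, an error occurs at some $n\ge\sqrt N$. This proves the claim. For $\rho<1$, take $\sigma<\rho$ and replace $\epsilon$ by $-\epsilon$ in $t_{1i}$, $t_{2i}$ and $\sigma e^{2\epsilon}$.
\end{proof}

We can now characterize universal consistency.

\begin{theorem}\label{thm:iff}
Let $n_1\ge n_2\to\infty$.
\begin{enumerate}
\item[(i)] The following are equivalent:
(a) $K\to\infty$ and $K/n_2\to0$;
(b) for all $\mu_1,\mu_2$ and every regular $\x$, $\delta(\x)\to\delta^*(\x)$ in probability;
(c) for all $\mu_1,\mu_2$, $R(\delta)\to R^*$ in probability.
They remain equivalent if (b) and (c) are restricted to distributions with continuous densities.
\item[(ii)] Suppose that the samples are nested and $K$ is nondecreasing. Then each of (b) and (c), for all $\mu_1,\mu_2$, holds with almost sure convergence if and only if $K/\log\log n_2\to\infty$ and $K/n_2\to0$.
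\end{enumerate}
\end{theorem}

\begin{proof}
($i$) Theorem~\ref{thm:exponent} shows that (a) implies (b), and (b) implies (c) by \eqref{eq:excess} and dominated convergence. Suppose that (a) fails. We find continuous densities, a subsequence and a nonempty open set on which $f_2>f_1$, such that $\liminf P(\delta(\x)=1)>0$ along the subsequence at each point of the set. This contradicts (b), and also (c) by Fatou's lemma.

First let $K$ be constant along a subsequence, and take densities with $0<f_1<f_2$ on an open set. As in the proof of Theorem~\ref{thm:exponent}, with probability tending to one, $\theta M_k\ge Z_k$ for all $k\le K$, where $Z$ is a walk with a fixed positive mean. The probability that $Z_1>K+2\sqrt K$ is bounded below uniformly in $\theta$. On this event, all the $p$-values are at least $2/3$ by \eqref{eq:cantelli}, and $\delta(\x)=1$.

Next let $K\ge\eta n_2$ along a subsequence, where $0<\eta\le1/10$. Take $f_1$ supported in $B({\bf0},1)$. Take $f_2$ such that $\mu_2(B({\bf0},3))=\eta/2$, $f_2\le2f_1$ on $B({\bf0},3)$, and $f_2>f_1$ on a small open subset of $B({\bf0},1)$. Fix $\x$ in this subset and put $j=\lfloor\eta n_2\rfloor$. With probability tending to one, $B({\bf0},3)$ contains fewer than $j$ minority observations, so that $\theta M_k=n_2$ for $j\le k\le K$. Since $\psi(2)\le\log2$ and $\lambda(2)\ge\log(4/3)$, Chernoff's bound gives
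\[
1-e_{j,\theta}(n_2)\le2^j(3/4)^{n_2}<4^{-j}.
\]
It remains to show that all the $p$-values exceed $4^{-j}$. For $j\le k\le K$ and large $n$, \eqref{eq:cramer} gives $e_{k,\theta}(n_2)\ge P_1(Z_k<k)\ge e^{-C\sqrt{n_2}}>4^{-j}$. For $k<j$, note that $F_1\ge F_2/2$ at all positions. Apply \eqref{eq:sandwich} and \eqref{eq:compare} with $a=1$, $\sigma=1/2$, $e^{2\epsilon}=3/2$ and $j$ in place of $K$. With probability tending to one, $\theta M_k\ge Z_k$ for all $k\le j$, where $Z$ is a $(\theta,1/3)$-walk. On the first $k$ steps, $dP_{1/3}/dP_1\le3^k$. So, by \eqref{eq:pvalue},
\[
P_{1/3}\big(e_{k,\theta}(Z_k)\le4^{-j}\text{ for some }k<j\big)\le2j(3/4)^j\to0.
\]
Hence $P(\delta(\x)=1)\to1$.

($ii$) The stated conditions imply the almost sure form of (b) by Theorem~\ref{thm:as}(i). This implies the almost sure form of (c) by Fubini's theorem and dominated convergence. Conversely, assume the latter. Part (i) gives $K\to\infty$ and $K/n_2\to0$. If $\kappa=\liminf K/\log\log n_2$ were finite, we could take $\mu_1,\mu_2$ supported on two points, with $\rho(\x)\ne1$ and $\kappa\max_\theta I_\theta(\rho(\x))<1$ at one of them. By Theorem~\ref{thm:as}(ii), this atom would be misclassified infinitely often, and \eqref{eq:excess} would not tend to zero.
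\end{proof}

The last argument uses atoms. When there are no distance ties, the risk converges almost surely without the iterated logarithm. This follows from the next inequality, which is a counterpart for arbitrary imbalance of the one in \citet{devroye1994}. For $\sigma>1$, let $S(\sigma,a)$ be the set of points that are $(\sigma,a)$-separated or $(1/\sigma,a)$-separated. Its complement plays the role of the effective boundary of \citet{chaudhuri2014}. Put
\[
\Lambda(\sigma,a)=\tfrac12|\mu_1-\mu_2|(\mathbb R^d\setminus S(\sigma,a)).
\]
Every regular point with $\rho(\x)\notin[1/\sigma,\sigma]$ lies in $S(\sigma,a)$ for small $a$. So $\lim_{a\downarrow0}\Lambda(\sigma,a)\le\sigma-1$ for all $\mu_1,\mu_2$.

\begin{theorem}\label{thm:risk}
Let $\sigma>1$ and $0<\alpha<1$. There are positive constants $c,C,L,K_0$, depending only on $(\sigma,\alpha,d)$, with the following property. If $\nu$ gives no mass to spheres (for instance, if there are densities) and $K_0\le K\le cn_2$, then
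\[
P\Big(\sup_{n_1\ge n_2}R(\delta)-R^*>\alpha+\Lambda(\sigma,LK/n_2)\Big)\le Ce^{-cn_2},
\]
where the supremum runs over initial segments of the Class-1 sequence. Consequently, for such distributions and nested samples, $R(\delta)\to R^*$ almost surely whenever $K\to\infty$ and $K/n_2\to0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:max} to $\sigma$ and to $1/\sigma$, with $m=n_2$, $\gamma=\min_\theta\min\{I_\theta(\sigma),I_\theta(1/\sigma)\}$ and $\gamma'=\gamma/2$. Keep the smaller $\epsilon$ and the larger $L$ and $K_0$. Take $c\le\alpha/L$, so that $a=LK/m\le\alpha$. Put $\mu=\nu/2$. Since spheres have no mass, $B_a(\x)$ is a closed ball with $\mu$-measure $a/2$. Let $U$ be the set of regular points $\x\in S(\sigma,a)$ at which $\delta(\x)\ne\delta^*(\x)$ for some $n_1\ge m$. By \eqref{eq:excess}, the excess risk is at most $\mu(U)+\Lambda(\sigma,a)$. In view of \eqref{eq:typical}, it is enough to bound the probability of $E=\Omega_m\cap\{\mu(U)>\alpha\}$.

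Draw $q=\lfloor\alpha/a\rfloor\ge\alpha/(2a)$ test points $\X_1,\ldots,\X_q$ from $\mu$, independently of each other and of the data. Let $Y$ count the indices $i$ such that $\X_i\in U$ and $B_a(\X_i)$ contains no other test point. Given data in $E$, the mean of $Y$ is at least $q(\alpha-qa/2)\ge\alpha q/2$. Since $Y\le q$, we have $Y\ge\alpha q/4$ with conditional probability at least $\alpha/4$.

Besicovitch's covering theorem \citep[][Theorem~2.7]{mattila1995} provides a number $N_d$ such that any finite family of closed balls in $\mathbb R^d$ has $N_d$ subfamilies, each consisting of disjoint balls, that together cover all the centers. None of the balls counted by $Y$ contains the center of another. So all of them must be used, and at least $Y/N_d$ of them are pairwise disjoint. On $\Omega_m$, the event $A(\X_i,m,K)$ occurs for each of these balls. Given the test points, the events attached to disjoint balls are independent, because the observations with their arrival times form Poisson processes. A union bound over subsets of $\{1,\ldots,q\}$ gives
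\[
\frac\alpha4P(E)\le2^q\exp\Big\{-\frac{\gamma'K\alpha q}{4N_d}\Big\}\le\exp\Big\{-\frac{\gamma'K\alpha q}{8N_d}\Big\}\le\exp\Big\{-\frac{\gamma'\alpha^2m}{16LN_d}\Big\}
\]
if $K_0$ is large enough. This proves the inequality. For the last claim, sum it over $K$ and $n_2$, apply the Borel--Cantelli lemma, and let $\alpha\downarrow0$ and $\sigma\downarrow1$.
\end{proof}

\subsection{The class-weighted classifier}

The class-weighted classifier takes the $k$ nearest neighbors in the pooled sample and gives weight $1/n_i$ to each vote from Class-$i$. It selects Class-2 when at least $kn_2/n$ of these neighbors belong to Class-2. It is one of the competitors in \citet{garg2025}, and it is the rule studied by \citet{aghbalou2024}.

\begin{theorem}\label{thm:weighted}
Put $K=\lceil kn_2/n\rceil$. Theorems~\ref{thm:exponent}, \ref{thm:as} and \ref{thm:risk}, and the sufficiency statements in Theorem~\ref{thm:iff}, hold for the class-weighted classifier, with $D_\theta(1,\rho)$ in place of $I_\theta(\rho)$.
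\end{theorem}

\begin{proof}
The rule selects Class-2 if and only if $\theta M_K\le\theta(k-K)$, and this threshold lies in $(K-2,K]$. So it has the same monotonicity in the counts as $\delta$. The function $D_\theta(1,\rho)$ is continuous, and it is positive and diverges as in Lemma~\ref{lem:I}. In place of Lemma~\ref{lem:walk}(a), use Chernoff's bounds
\[
P_\rho(Z_K\le K)\le e^{-KD_\theta(1,\rho)}\quad(\rho>1),\qquad P_\rho(Z_K\ge K-2)\le Ce^{-KD_\theta(1,\rho)}\quad(\rho<1).
\]
In place of Lemma~\ref{lem:walk}(b), apply \eqref{eq:cramer} to $\{Z_K<K-3\}$ if $\rho>1$, and to $\{Z_K>K+1\}$ if $\rho<1$. In the proof of Lemma~\ref{lem:max}, the last coordinate $z_K$ of each comparison sequence is at most $\theta M_K$ when $\sigma>1$, and at least $\theta M_K$ when $\sigma<1$. So that proof remains valid if the conditions $\Delta(z)=2$ and $\Delta(z)=1$ are replaced by $z_K\le K$ and $z_K\ge K-2$, respectively. The proofs of the listed results use no other property of the classifier.
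\end{proof}

For fixed class distributions, this requires no smoothness at all. It also covers the setting of \citet{aghbalou2024}, where the distributions may depend on $n$. There the labels are i.i.d.\ with minority probability $p\to0$, and $f=(1-p)f_1+pf_2$ gives mass at least $cr^d$ to each small ball of radius $r$ centered in its support. Moreover, $g=f_2/f$ is Lipschitz on the support. The constants do not depend on $n$. The $f$-mass of $B_a(\x)$ is at most $a$, so its radius is at most $Ca^{1/d}$ for small $a$. Since $f_1/f=(1-pg)/(1-p)$, every point of the support with $|g(\x)-1|\ge2\tau$ lies in $S(1+\tau,a)$ for small $a$. At the other points, $|f_1-f_2|\le4\tau f$. Hence $\Lambda(1+\tau,a)\le2\tau$ for small $a$, uniformly in $n$. Now condition on the labels, and note that $np/2\le n_2\le2np$ outside an event of probability at most $2e^{-cnp}$. The exponential inequality and the Borel--Cantelli lemma show that the excess risk tends to zero almost surely if
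\[
kp\to\infty,\qquad k/n\to0,\qquad np/\log n\to\infty.
\]
These conditions are strictly weaker than their conditions $kp/\log n\to\infty$ and $k/n\to0$.

\subsection{Illustrative examples}\label{sec:examples}

When $n_2/n_1\to0$, the exponent has a closed form. For $\theta=0$, we have $D_0(u,v)=u/v-1-\log(u/v)$ and $\lambda(\rho)=1-1/\rho$. If $\rho>1$, then $w=v$, and $\Phi$ is smallest at $v=2\rho/(1+\rho)$. If $\rho<1$, then $w=e^{v-1}$ and $\Phi(v)=e^{v-1}/\rho-1-\log(v/\rho)$. Therefore
\[
I_0(\rho)=\begin{cases}\log\dfrac{(1+\rho)^2}{4\rho}&\text{if }\rho>1,\\[10pt]
\dfrac{(1-v)^2}{v},\ \text{ where }ve^{v-1}=\rho,&\text{if }\rho<1.\end{cases}
\]
The exponent of the class-weighted classifier is $D_0(1,\rho)=\log\rho+1/\rho-1$. The ratio $I_0(\rho)/D_0(1,\rho)$ tends to $1/e$, $1/2$ and $1$ as $\rho$ tends to $0$, $1$ and $\infty$, respectively.

As a numerical example, take the normal location problem of \citet{garg2025}, with majority class $N({\bf0},{\bf I})$ and minority class $N((1,1)^\top,{\bf I})$, and let $n_2/n_1\to0$. Here $\rho(\x)=\exp(1-x_1-x_2)$. At the majority mean, $I_0\approx0.240$, and the threshold for almost sure convergence is about $4.16\log\log n_2$. At the minority mean, $I_0\approx0.330$, and the threshold is about $3.03\log\log n_2$. The class-weighted classifier has exponents $0.368$ and $0.718$ at these two points.

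\section{Classification with more than two classes}\label{sec:multi}

\citet{garg2025} gave two extensions to $J>2$ classes. The OvO$+$ method compares the smallest class with each of the others. It selects that class if no other class beats it, and otherwise continues with the classes that do. The OvR$+$ method compares each class with the pool of the others, and continues with the winners until one class is left. A fallback rule is used if this does not settle the decision. Their Theorem~2 proves consistency of both methods for continuous densities and class proportions with positive limits.

Now let $\nu=\mu_1+\cdots+\mu_J$. For $\nu$-almost every $\x$, all the limits $g_i=\lim_{r\downarrow0}\mu_i(B(\x,r))/\nu(B(\x,r))$ exist. We use the same $K$ in every binary comparison.

\begin{theorem}\label{thm:multi}
Let $\x$ be a point in the support of $\nu$ at which $g_1,\ldots,g_J$ exist and have a unique maximum $g_{i_0}$. Suppose that $K\to\infty$ and $K/\min_in_i\to0$. Then there is $c>0$ such that, for large $n$, OvO$+$ assigns $\x$ to Class-$i_0$ with probability at least $1-e^{-cK}$. The same holds for OvR$+$ if either $g_1,\ldots,g_J$ are distinct or the ratios $n_i/n_j$ remain bounded.
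\end{theorem}

\begin{proof}
($i$) \underline{OvO$+$ method}: If Class-$i_0$ wins its $J-1$ pairwise comparisons, it is never discarded, and so it is selected. Apply Theorem~\ref{thm:exponent} to each of these comparisons.

($ii$) \underline{OvR$+$ method}: Fix a set $S$ of at least two classes containing $i_0$, and let $i_1$ minimize $g_i$ over $S$. For $i\in S$, let $n_{-i}=\sum_{j\in S\setminus\{i\}}n_j$ and $\mu_{-i}=\sum_{j\in S\setminus\{i\}}n_j\mu_j/n_{-i}$, and define $g_{-i}$ in the same way. The difference $g_{i_0}-g_{-i_0}$ is bounded away from zero, and so is $g_{-i_1}-g_{i_1}$ under either assumption. Hence there are $\sigma>1$, $r_0>0$ and $a_0>0$, not depending on $n$, such that
\[
\mu_{i_0}(B(\x,r))\ge\sigma\mu_{-i_0}(B(\x,r)),\qquad \mu_{-i_1}(B(\x,r))\ge\sigma\mu_{i_1}(B(\x,r))\qquad(r\le r_0),
\]
and both left sides exceed $a_0$ at $r=r_0$. In each of these two binary problems, $\x$ is thus $(\sigma,a_0)$-separated or $(1/\sigma,a_0)$-separated, according to which side is the majority.

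The pooled sample is not i.i.d., but Lemma~\ref{lem:max} does not require this. Multiply the arrival times in Class-$j$ by $n_{-i}/n_j$, for each $j\in S\setminus\{i\}$. The superposition is a unit rate Poisson stream of observations from $\mu_{-i}$, and the pooled sample is $\epsilon$-typical for it whenever the individual samples are $\epsilon$-typical. By \eqref{eq:typical} and Lemma~\ref{lem:max}, with $\gamma$ as in the proof of Theorem~\ref{thm:risk}, Class-$i_0$ wins and Class-$i_1$ loses with probability at least $1-Ce^{-cK}$. Take a union bound over the finitely many sets $S$. On the resulting event, every round keeps $i_0$ and discards another class, so $i_0$ is selected without the fallback rule.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

Universal consistency of the classifier of \citet{garg2025} is governed by $k_{\max}$ and the minority sample size alone. The imbalance ratio affects only the value of the error exponent, which stays positive as the minority proportion vanishes. The proofs of Theorems~\ref{thm:exponent} and \ref{thm:as} use the data only through distances to $\x$, so these theorems hold at regular points of any metric space.

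Maximizing the evidence over $k$ has a cost. By Lemma~\ref{lem:I} and Theorem~\ref{thm:weighted}, when $0<\rho<\infty$ the exponent is strictly smaller than that of the class-weighted vote with the same $K$. This comparison concerns a fixed point and shrinking neighborhoods. It does not measure the protection that the maximization may offer in finite samples when $k_{\max}$ is chosen too large.

\appendix
\section*{Appendix: Auxiliary Results}

We first record three facts, valid for all $\theta\in[0,1]$. Under $P_1$, the variance of $Z_k$ is at most $2k$. So Cantelli's inequality gives, for $0\le k\le K$,
\begin{equation}\label{eq:cantelli}
P_1(Z_k\ge k+2\sqrt K)\le1/3,\qquad P_1(Z_k\le k-2\sqrt K)\le1/3.
\end{equation}
An adjusted $p$-value is at least half of the ordinary one. Hence, for $t>0$,
\begin{equation}\label{eq:pvalue}
P_1(e_{k,\theta}(Z_k)\le t)\le2t,\qquad P_1(1-e_{k,\theta}(Z_k)\le t)\le2t.
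\end{equation}
Finally, Cram\'er's lower bound holds uniformly in $\theta$: for $u,v$ in a compact subset of $(0,\infty)$ and all $k\ge1$,
\begin{equation}\label{eq:cramer}
\min\{P_v(Z_k<uk),\,P_v(Z_k>uk+1)\}\ge\exp\{-kD_\theta(u,v)-C\sqrt k\}.
\end{equation}
Indeed, take a large constant $b$, and for large $k$ put $u'=u\mp2b/\sqrt k$. The event $\{|Z_k-u'k|\le b\sqrt k\}$ is contained in the respective event of \eqref{eq:cramer}, and its $P_{u'}$-probability is at least $1/2$ by Chebyshev's inequality. On this event, $dP_v/dP_{u'}\ge\exp\{-kD_\theta(u',v)-C\sqrt k\}$. Also, $|D_\theta(u',v)-D_\theta(u,v)|\le C/\sqrt k$. For the remaining bounded values of $k$, note that a step is less than $u$, or greater than $u+1$, with probability bounded below uniformly in $\theta$.

\begin{proof}[Proof of Lemma~\ref{lem:I}]
The functions $1/\ell$, $\beta$, $\lambda$, $\psi$ and $D$ are continuous, including at $\theta=0$. So the unique solution of \eqref{eq:wsy} is continuous in $(\theta,v)$, and $I$ is continuous. Let $\rho\ne1$. The four terms of $\Phi$ are nonnegative. If $v\ne1$, then $w\ne1$ and $H(w)>0$, while $\Phi(1)=D_\theta(1,\rho)>0$. Thus $I_\theta(\rho)>0$. Near $v=1$, the quantities $H(w)$, $s$ and $y$ are $O((v-1)^2)$. So $\Phi(v)=D_\theta(1,\rho)-\lambda(\rho)(v-1)+O((v-1)^2)$, which gives $I_\theta(\rho)<D_\theta(1,\rho)$.

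Suppose that $\Phi(v)$ stays bounded along a sequence of triples $(\theta,\rho,v)$ with $\rho\to\infty$. We use $D_\theta\ge D_1$. The first term shows that $w$ is bounded, and the second that $s\to0$. Then $v$ is bounded and the fourth term diverges, a contradiction. If instead $\rho\to0$, the third term forces $y\to0$. Then $w\to1$ and $v\to1$, and again the fourth term diverges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
($a$) Let $p_k(z)=e_{k,\theta}(z)$ if $\rho>1$, and $p_k(z)=1-e_{k,\theta}(z)$ if $\rho<1$. Small values of $p_k$ support the wrong class. Let $v$ lie between $1$ and $\rho$, with $(w,s,y)$ as in \eqref{eq:wsy}. We claim that, for $k\le K$ and $z\ge0$,
\begin{equation}\label{eq:claim}
p_k(z)\le\min\{1/2,e^{-KH(w)}\}\quad\Longrightarrow\quad \lambda(v)z-k\psi(v)\le K\{y\lambda(v)-s\psi(v)\}+C\sqrt K.
\end{equation}

Let $\rho>1$. By \eqref{eq:cantelli}, $z\le k+2\sqrt K$. If $\theta>0$, put $j=\min\{k,\lceil k+2\sqrt K-z\rceil\}$. The first $j$ steps vanish with $P_1$-probability $e^{-j\ell}$, so
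\[
p_k(z)\ge\tfrac12e^{-j\ell}P_1(Z_{k-j}\le z)\ge\tfrac13e^{-j\ell}.
\]
Hence $j\ge sK-2$, which gives $z-k\le-sK+5\sqrt K$. The last inequality also holds if $\theta=0$, since then $s=0$. As $0\le\lambda(v)\le\psi(v)$, we have $\lambda(v)z-k\psi(v)\le\psi(v)(z-k)$, and \eqref{eq:claim} follows.

Let $\rho<1$. By \eqref{eq:cantelli}, $z\ge k-2\sqrt K$. Let $u$ be the smallest point in the support of a step with $u\ge z-k+2\sqrt K$. The first step is at least $u$ with $P_1$-probability $e^{-\beta u}$. By its lack of memory,
\[
p_k(z)\ge\tfrac12e^{-\beta u}P_1(Z_k\ge z-u)\ge\tfrac13e^{-\beta u}.
\]
Hence $u\ge yK-2$, which gives $z-k\ge yK-5\sqrt K$. Since $\lambda(v)z-k\psi(v)\le\lambda(v)(z-k)$ and $\lambda(v)\le0$, \eqref{eq:claim} follows again.

Let $E_{k,w}$ be the event that $z=Z_k$ satisfies the hypothesis of \eqref{eq:claim}. Changing the measure to $P_1$ and using \eqref{eq:pvalue}, we get
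\begin{equation}\label{eq:Ekw}
P_v(E_{k,w})\le2\exp\big\{K[-H(w)+y\lambda(v)-s\psi(v)]+C\sqrt K\big\}.
\end{equation}

Let $w_\rho$ be the value of $w$ attached to $v=\rho$. Take a grid between $1$ and $w_\rho$ that contains both endpoints, has mesh at most $1/K$, and has at most $CK$ points. If $\rho>1$, let $w$ be the largest grid point not exceeding $\max\{1,Z_K/K\}$. If $\rho<1$, let it be the smallest grid point not below $\min\{1,Z_K/K\}$. Chernoff's bound gives $1-p_K(Z_K)\le e^{-KH(w)}$. If the decision is wrong, then $\min_kp_k(Z_k)\le\min\{p_K(Z_K),1-p_K(Z_K)\}$, so $E_{k,w}$ occurs for some $k\le K$. With $v$ corresponding to $w$, the event
\[
G_w=\big\{(\lambda(\rho)-\lambda(v))(Z_K-wK)\le|\lambda(\rho)|\big\}
\]
also occurs. This follows from the choice of $w$ if $w\ne w_\rho$, and from $v=\rho$ otherwise. On $G_w$,
\[
dP_\rho/dP_v\le C\exp\big\{K[(\lambda(\rho)-\lambda(v))w-\psi(\rho)+\psi(v)]\big\}.
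\]
Multiply this bound by \eqref{eq:Ekw} and substitute $w=y+(1-s)v$. The coefficient of $K$ in the exponent becomes
\[
-H(w)+y\lambda(\rho)-s\psi(\rho)-(1-s)\{(\lambda(v)-\lambda(\rho))v-\psi(v)+\psi(\rho)\}=-\Phi(v).
\]
So $P_\rho(E_{k,w}\cap G_w)\le\exp\{-KI_\theta(\rho)+C\sqrt K\}$ for each $k$ and each grid point $w$. Summing over at most $CK^2$ pairs proves (a).

($b$) By compactness and continuity, it is enough to treat a sequence along which $K\to\infty$ and $\theta\to\bar\theta$. In this paragraph, all functions are evaluated at $\bar\theta$. Let $(v,w,s,y)$ attain the minimum in \eqref{eq:I}. For $\eta>0$ and $u$ on the opposite side of $1$ from $\rho$, put
\[
s'=\frac{H(w)+\eta}{H(u)},\qquad v'=\frac{w-s'u}{1-s'}.
\]
Let $u\to0$ if $\rho>1$, or $u\to\infty$ if $\rho<1$, and then let $\eta\to0$. We get $s'\to s$, $s'u\to y$ and $v'\to v$. Since $s'D_{\bar\theta}(u,\rho)=H(w)+\eta-s'u\lambda(\rho)+s'\psi(\rho)$, we can fix $u$ and $\eta$ such that $0<s'<1$, $v'>0$ and
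\[
s'D_{\bar\theta}(u,\rho)+(1-s')D_{\bar\theta}(v',\rho)<I_{\bar\theta}(\rho)+\tau/2.
\]

Let $\rho>1$ and $j=\lceil s'K\rceil$. Consider the event
\[
E=\{Z_k<uk\text{ for }1\le k\le j\}\cap\{Z_k-Z_j<v'(k-j)\text{ for }j<k\le K\}.
\]
If finitely many numbers have a negative sum, some cyclic shift of them has only negative partial sums \citep[see, e.g.,][]{spitzer1956}: one starts after the last maximum of the partial sums. Together with \eqref{eq:cramer}, this gives, for large $K$,
\[
P_\rho(E)\ge K^{-2}P_\rho(Z_j<uj)\,P_\rho(Z_{K-j}<v'(K-j))\ge\exp\{-K(I_\theta(\rho)+\tau)\}.
\]
On $E$, we have $Z_k<wk$ for $1\le k\le K$, because $u<v'$, $j\ge s'K$ and $w=s'u+(1-s')v'$. So, if $Z_k\le z_k\le Z_k+1$ for all $k$, then \eqref{eq:cramer} and Chernoff's bound give
\[
\min_k\{1-e_{k,\theta}(z_k)\}\ge e^{-KH(w)-C\sqrt K},\qquad e_{j,\theta}(z_j)\le Ce^{-s'KH(u)}.
\]
Since $s'H(u)-H(w)\to\eta>0$ as $\theta\to\bar\theta$, we have $\Delta_\theta(z)=2$ for large $K$.

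If $\rho<1$, reverse the inequalities for $Z_k$ and $Z_k-Z_j$ in the definition of $E$. The bound on $P_\rho(E)$ is unchanged. On $E$, we now have $z_k>wk$ for all $k$ and $z_j>uj$. So $\min_ke_{k,\theta}(z_k)\ge e^{-KH(w)-C\sqrt K}$ and $1-e_{j,\theta}(z_j)\le e^{-s'KH(u)}$, which gives $\Delta_\theta(z)=1$ for large $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
A step of a $(\theta,1)$-walk can be written as $\theta\lfloor\xi/\log(1+\theta)\rfloor$, where $\xi$ is standard exponential. So, for an integer $M\ge0$, the value $e_{k,\theta}(\theta M)$ is nondecreasing in $\theta\in(0,1]$, and
\begin{equation}\label{eq:gamma}
e_{k,0}\big(M\log(1+\theta)\big)\le e_{k,\theta}(\theta M)\le e_{k,0}\big((M+k)\log(1+\theta)\big).
\end{equation}
Put $\gamma''=(\gamma+\gamma')/2$ and $\Theta=\{\theta\in(0,1]:I_\theta(\sigma)\ge\gamma\}$. By uniform continuity, we can choose $\epsilon<|\log\sigma|/5$ such that
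\begin{equation}\label{eq:eps}
I_{\theta'}(\sigma')\ge\gamma''\quad\text{whenever }\theta'\in[0,1]\text{ is within }\epsilon\text{ of }\Theta\text{ and }|\log(\sigma'/\sigma)|\le5\epsilon.
\end{equation}
Put $\theta_j=e^{-j\epsilon}$, $j_*=\lceil(\gamma+1)K/\epsilon\rceil$, $\theta_*=\theta_{j_*}$ and $t_*=e^{-\epsilon}m/\theta_*$. For large $K_0$, we have $\theta_*\le\epsilon$, and hence $\log(1+\theta)\ge e^{-\epsilon}\theta$ for $\theta\le\theta_*$. Let $t_2=e^{2\epsilon}m$ if $\sigma>1$, and $t_2=e^{-\epsilon}m$ if $\sigma<1$. Write $V_k=V_k(t_2)$.

Let $G$ be the event that $(1+\sigma)V_K<a$ and
\begin{equation}\label{eq:lln}
e^{-\epsilon}\sigma V_kt\le\Pi(\sigma V_k,t)\le e^\epsilon\sigma V_kt-K\qquad\text{for all }k\le K\text{ and }t\ge t_*.
\end{equation}
By \eqref{eq:V}, the first requirement fails with probability at most $e^{-\gamma K}$ if $L$ is large. Also, $P(mV_1<e^{-\gamma K})\le Ce^{-\gamma K}$, and otherwise $\sigma V_kt_*\ge\sigma e^{K-\epsilon}$ for all $k$. Given $V_k$, the process $t\mapsto\Pi(\sigma V_k,t)$ is Poisson with rate $\sigma V_k$. For a unit rate Poisson process $N$ and fixed $\eta>0$, Chernoff's bound at integer times and monotonicity give $P(|N(t)-t|>\eta t\text{ for some }t\ge t_0)\le Ce^{-ct_0}$. Therefore, for large $K_0$,
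\[
P(G^c)\le Ce^{-\gamma K}+CK\exp(-ce^K)\le Ce^{-\gamma K}.
\]

Suppose that $\sigma>1$, and that a pair of samples as in (b) gives $\delta(\x)=2$. If $\theta_j\le\theta\le\theta_{j-1}$ for some $1\le j\le j_*$, then $e^{-\epsilon}n_1\ge e^{-2\epsilon}m/\theta_j$. By \eqref{eq:sandwich} and monotonicity, the event
\[
A_j=\Big\{\Delta_{\theta_j}\big((\theta_jM_k^-(e^{-2\epsilon}m/\theta_j,t_2))_{k\le K}\big)=2\Big\}
\]
occurs. If $\theta<\theta_*$, then $t=e^{-\epsilon}n_1$ satisfies $t\ge t_*$ and $\log(1+\theta)\ge e^{-2\epsilon}m/t$. By \eqref{eq:sandwich} and \eqref{eq:gamma}, the event
\[
A_\infty=\{\Delta_0(z)=2\},\qquad z_k=\inf_{t\ge t_*}e^{-2\epsilon}(m/t)M_k^-(t,t_2),
\]
occurs. Let $A(\x,m,K)$ be the union of those events $A_j$ and $A_\infty$ whose range of $\theta$ meets $\Theta$. It is determined by the observations in $B_a(\x)$ and their arrival times, and it satisfies (b).

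On $G$, \eqref{eq:walks} and \eqref{eq:compare} show that the sequence in $A_j$ is bounded below by a $(\theta_j,\sigma e^{-4\epsilon})$-walk. Using \eqref{eq:lln} as well, the sequence in $A_\infty$ is bounded below by $\sigma e^{-5\epsilon}t_2V_k$, which is a $(0,\sigma e^{-5\epsilon})$-walk. Lemma~\ref{lem:walk}(a) and \eqref{eq:eps} now give
\[
P(A(\x,m,K))\le(j_*+1)e^{-\gamma''K+C\sqrt K}+Ce^{-\gamma K}\le e^{-\gamma'K}
\]
for large $K_0$.

Suppose that $\sigma<1$, and that a pair of samples as in (b) gives $\delta(\x)=1$. If $\theta_{j+1}\le\theta\le\theta_j$ for some $0\le j<j_*$, then $e^\epsilon n_1\le e^{3\epsilon}m/\theta_j$, and the event
\[
A_j=\Big\{\Delta_{\theta_j}\big((\theta_jM_k^+(e^{3\epsilon}m/\theta_j,t_2))_{k\le K}\big)=1\Big\}
\]
occurs, where $e_{k,\theta}(\infty)=1$. If $\theta<\theta_*$, then $t=e^\epsilon n_1$ satisfies $t\ge t_*$ and $\log(1+\theta)\le\theta\le e^{2\epsilon}m/t$. So the event
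\[
A_\infty=\{\Delta_0(z)=1\},\qquad z_k=\sup_{t\ge t_*}e^{2\epsilon}(m/t)\{M_k^+(t,t_2)+K\},
\]
occurs. On $G$, these sequences are bounded above by a $(\theta_j,\sigma e^{4\epsilon})$-walk and a $(0,\sigma e^{4\epsilon})$-walk, respectively. Defining $A(\x,m,K)$ as before, we obtain the same bound on its probability.
\end{proof}

\end{document}
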